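# The Price of Material Dependence in Learned Constitutive Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent neural operator that takes the microstructure as an input replaces many constitutive models, one for each material, by a single model. We ask how many additional internal variables this costs, and answer the question for homogenized Kelvin–Voigt viscoelasticity in dimension $d$. Let $q=d(d+1)/2$. One neural operator with $qn$ internal variables matches, on every material, the best nonlinear $n$-variable model fitted to that material alone, up to a material-independent factor and an arbitrarily small tolerance. No model that is continuous in the microstructure achieves this with $qn-1$ variables. Material dependence therefore costs nothing in one dimension, a factor of three in two dimensions, and a factor of six in three. The obstruction is topological. For example, there is a compact family of three-dimensional laminates, each described exactly by one internal variable, on which a continuous model with five variables is no better in the worst case than a model without memory. For a family of random laminates we also find the sharp rate at which a large Lipschitz constant compensates, in mean square, for missing variables.

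## 1. Introduction

Averaging a viscoelastic composite over its unit cell produces a constitutive law with memory. In computations this memory is carried by internal variables, which are stored and updated at every quadrature point of the macroscopic mesh. Their number is a basic measure of the cost of a model.

Bhattacharya, Cao, Stepaniants, Stuart and Trautner [2] introduced the FNM–RNO, a recurrent neural operator built from Fourier neural mappings, whose internal variables obey a differential equation that depends on the microstructure. They proved a universal approximation theorem for one-dimensional Kelvin–Voigt materials. A step in their proof is that the equations for the internal variables can be chosen continuously in the material. Such a step is needed because a neural operator is a continuous function of its inputs.

This raises a question: *does one model for all materials need more internal variables than each material needs on its own?* To see why it might, consider a memory kernel $e^{-\alpha t}v\otimes v$, where $v$ is a direction in strain space. One variable suffices, namely a filtered value of the strain component along $v$. The kernel determines $v$ only up to sign, however, and there may be no consistent choice of sign over a family of materials. Filtering the whole strain tensor avoids the choice but uses $q=d(d+1)/2$ variables. We show that this factor is exactly the price of material dependence.

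Subsection 1.1 lists the results, Subsection 1.2 relates them to earlier work, and Subsection 1.3 fixes notation.

### 1.1. Contributions and Paper Overview

Let $e_n(M)$ be the least worst-case stress error of a model with $n$ internal variables designed for the single material $M$. Our contributions are the following.

- **(C1)** For every $\eta>0$, one FNM–RNO with $qn$ internal variables has error at most $C_ne_n(M)+\eta$ on every material. On an infinite time interval, $C_n=O(n\sqrt{\log 2n})$ (Theorem 4.5).
- **(C2)** With fewer than $qn$ variables this is impossible for every constant $C_n$ and every continuous architecture (Theorem 5.3).
- **(C3)** There is a compact family of two-phase laminates with $e_1=0$ on which $q-1$ variables give no worst-case improvement over none (Theorem 5.4).
- **(C4)** For a family of random laminates with $e_n=0$, the least mean-square error of an $L$-variable model with Lipschitz constant $\Lambda$ in the material is of order $\Lambda^{-(L-n+1)}$ when $n\le L<dn$ (Theorem 5.5).

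Section 2 defines the models. Section 3 studies the cell problem and constructs the microstructures used in the lower bounds. Section 4 proves (C1), and Section 5 proves (C2)–(C4). Two Galerkin estimates are proved in Appendix A.

### 1.2. Literature Review

**Memory and Internal Variables.** The creation of memory by Kelvin–Voigt homogenization goes back to Sanchez-Palencia [19] and Francfort and Suquet [9]. Recurrent models for a fixed microstructure are developed in [3, 14], and identifiability of their internal variables is studied in [18]. Optimal encodings of the history of a fixed material are discussed in [17]. The microstructure enters through the initial condition in [12] and through the vector field in [2]. Our lower bounds cover both designs.

**Model Reduction.** Widths of linear systems, including parametric ones, are related to Hankel singular values in [21]. The use of the Borsuk–Ulam theorem against continuous encoders follows [6], and the notion of instance optimality is borrowed from [4]. Section 4 uses three known tools: balanced truncation [15], the link between singular values and Blaschke products [1, 8], and rational Krylov projection [13]. We combine them into a model that is continuous in the material and competes with the best nonlinear model of each material.

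**Topology of Families of Systems.** The closest earlier result is Hazewinkel's theorem [10] that linear systems with several inputs and outputs have, in general, no continuous canonical form; see also [5]. The cause is a nontrivial bundle of state spaces, and the same mechanism operates here. In the other direction, a family of $q$-input transfer functions with a continuous common denominator of degree $n$ has a continuous realization with $qn$ states, as in realization theory over rings [20].

These results concern exact linear realizations. We allow approximate and nonlinear models, which see the whole microstructure and not only its kernel, and we determine the precise number of states required. To our knowledge this question has not been considered. Our topological lemma is a known form of the Borsuk–Ulam theorem [16], related to its parametrized version [7].

### 1.3. Notation

**Tensors.** $\mathbb S$ is the space of symmetric $d\times d$ matrices with the Frobenius inner product, so $\dim\mathbb S=q$. We set $(w\otimes v)u=(v\cdot u)w$. The $d$-dimensional subspace $\mathbb S_j$ consists of the matrices supported in row $j$ and column $j$, and $\Gamma_j$ is the orthogonal projection onto it. $\mathbb P(U)$ is the space of lines in $U$.

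**Functions and Operators.** A hat denotes the Laplace transform and $*$ denotes convolution in time. For a kernel, $\|K\|_{L^1}=\int_0^\infty\|K(t)\|\,dt$. The singular values of a compact operator are $\mathsf s_1\ge\mathsf s_2\ge\cdots$.

**Constants.** Positive constants $c,C$ depend only on $d$ and the data in Assumptions 1. In Subsection 3.2 and Section 5 they may also depend on $n$.

## 2. Approximate Constitutive Laws

We define the homogenized law in Subsection 2.1 and the models that approximate it in Subsection 2.2.

### 2.1. Homogenized Constitutive Law

**Assumptions 1.** Fix $0<E_{\min}<E_{\max}$, $0<\nu_{\min}\le\nu_{\max}$, and positive $B,\epsilon_{\max},\dot\epsilon_{\max}$.

1. A material $M=(E,\nu)$ is a pair of fields on $\mathbb T^d$ whose values are self-adjoint maps of $\mathbb S$. They satisfy $E_{\min}I\le E\le E_{\max}I$ and $\nu_{\min}I\le\nu\le\nu_{\max}I$, and have total variation at most $B$. The set $\mathcal M$ of materials carries the $L^2$ metric, in which it is compact.
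2. The time interval $\mathcal T$ is $[0,T]$, or $[0,\infty)$ if $T=\infty$. The set $\mathcal C$ consists of the average strains $\epsilon\in C^1(\mathcal T;\mathbb S)$ with $\epsilon(0)=\dot\epsilon(0)=0$, $|\epsilon|\le\epsilon_{\max}$ and $|\dot\epsilon|\le\dot\epsilon_{\max}$.

We choose the unit of stress so that $\nu_{\min}=1$, and write
$$a=E_{\min}/\nu_{\max},\qquad b=E_{\max}/\nu_{\min},\qquad \kappa=b/a>1.$$

Let $\mathcal H\subset L^2(\mathbb T^d;\mathbb S)$ be the closed subspace of symmetrized gradients of periodic displacements, and let $\Gamma$ be the orthogonal projection onto it. The cell problem asks for $\gamma\in C^1(\mathcal T;\mathcal H)$ such that
$$\Sigma=E(\epsilon+\gamma)+\nu(\dot\epsilon+\dot\gamma),\qquad \Gamma\Sigma=0,\qquad\gamma(0)=0.\tag{2.1}$$
The homogenized law is $\Psi_0(\epsilon;M)=\int_{\mathbb T^d}\Sigma\,dy$.

### 2.2. Material-Dependent Models

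**Definition 2.1 (Continuous Model).** A continuous model on $\mathcal K\subset\mathcal M$ with $L\ge0$ internal variables is a map $\Psi:(\epsilon;M)\mapsto\sigma$ of the form
$$\sigma=F(\epsilon,\dot\epsilon,\xi;M),\qquad\dot\xi=G(\epsilon,\dot\epsilon,\xi;M),\qquad\xi(0)=\xi_0(M)\in\mathbb R^L.$$
Here $F,G,\xi_0$ are jointly continuous, $G$ is locally Lipschitz in $\xi$, and the solution exists on $\mathcal T$ for all $(\epsilon,M)\in\mathcal C\times\mathcal K$. The error of the model at $M$ is
$$\mathcal E(M)=\sup_{\epsilon\in\mathcal C}\|\Psi(\epsilon;M)-\Psi_0(\epsilon;M)\|_{L^\infty(\mathcal T)}.$$
We define $e_n(M)$ as the infimum of $\mathcal E(M)$ over models on $\{M\}$ with $n$ internal variables.

An FNM–RNO is the special case in which $F$ and $G$ are Fourier neural mappings (FNMs), $G$ does not depend on $\dot\epsilon$, and $\xi_0=0$. We use two facts from [2, Appendix C], which builds on [11]. First, FNMs are continuous, and globally Lipschitz in their vector inputs. Second, they uniformly approximate any continuous Euclidean-valued map on the product of a compact Euclidean set and a compact subset of $L^2(\mathbb T^d)$.

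**Definition 2.2 (Instance Optimality).** We say that *$L$ variables suffice for order $n$* if there is a finite $C_n$ such that, for every $\eta>0$, some continuous model on $\mathcal M$ with $L$ internal variables satisfies
$$\mathcal E(M)\le C_ne_n(M)+\eta\qquad\text{for all }M\in\mathcal M.\tag{2.2}$$

By continuous dependence for differential equations, $\xi(t_1)$ is a continuous function of $(\epsilon|_{[0,t_1]},M)\in C^1\times L^2$. All our lower bounds combine this fact with the next lemma.

**Lemma 2.3.** *Let $t_1\in\mathcal T$, and let $\epsilon\in\mathcal C$ satisfy $\epsilon=\dot\epsilon=0$ for $t\ge t_1$. If, for the material $M$, the strains $\epsilon$ and $-\epsilon$ produce the same state $\xi(t_1)$, then*
$$\mathcal E(M)\ge\sup_{t\in\mathcal T,\ t\ge t_1}|\Psi_0(\epsilon;M)(t)|.$$

*Proof.* The two predicted stresses agree for $t\ge t_1$, by uniqueness. The two true stresses are opposite, by linearity of (2.1). The triangle inequality gives the claim. ∎

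## 3. Kelvin–Voigt Viscoelasticity

Subsection 3.1 puts the cell problem in state-space form. Subsection 3.2 constructs two families of materials that individually need few internal variables.

### 3.1. Cell Problem and Material Dependence

The following representation is classical [9, 19]. We derive it in order to record its continuity in the material.

**Proposition 3.1.** *For $M\in\mathcal M$,*
$$\Psi_0(\epsilon;M)=E'\epsilon+\nu'\dot\epsilon-K*\epsilon,\qquad K(t)=W^*e^{-tA}W,\tag{3.1}$$
*where $W:\mathbb S\to\mathcal H$ is linear and $A$ is self-adjoint on $\mathcal H$ with spectrum in $[a,b]$. The tensors $E'$, $\nu'$ and $W^*f(A)W$ depend continuously on $(M,f)\in\mathcal M\times C[a,b]$.*

*Proof.* Set $N=\Gamma\nu|_{\mathcal H}$ and $Ju=u-N^{-1}\Gamma\nu u$ for $u\in\mathbb S$, so that $\Gamma\nu J=0$. Define
$$A=N^{-1/2}\Gamma EN^{-1/2},\qquad W=N^{-1/2}\Gamma EJ,\qquad E'=J^*EJ,\qquad\nu'=J^*\nu J.$$
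The bounds on $A$ follow from $a\nu\le E\le b\nu$. The substitution $\epsilon+\gamma=J\epsilon-N^{-1/2}x$ turns (2.1) into
$$\dot x=-Ax+W\epsilon,\qquad x(0)=0.\tag{3.2}$$
Since $\Sigma\perp\mathcal H$, its mean is $J^*\Sigma=E'\epsilon+\nu'\dot\epsilon-W^*x$. This is (3.1).

If $M_k\to M$ in $\mathcal M$, multiplication by $E_k$ and by $\nu_k$ converges strongly on $L^2$, because these fields are uniformly bounded. Strong convergence of bounded sequences is preserved by products and by continuous functions of self-adjoint operators. This gives continuity in $M$ for fixed $f$. Joint continuity follows from $\|f(A)\|\le\|f\|_\infty$. ∎

Replacing $K$ in (3.1) by another kernel $K'$ changes the stress by at most $\epsilon_{\max}\|K-K'\|_{L^1}$.

### 3.2. Materials with Few Internal Variables

In this subsection $\nu=I$, so $A=\Gamma E|_{\mathcal H}$ and $Wu=\Gamma(Eu)$. Put $\alpha_0=(E_{\min}+E_{\max})/2$. For a scalar function $f=f(y_j)$ and $u\in\mathbb S$,
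$$\Gamma(fu)=\Big(f-\int f\Big)\Gamma_ju.\tag{3.3}$$
Indeed, the right-hand side is a symmetrized gradient and the remainder is divergence free.

The first family is indexed by
$$X_1=\{(\ell,v):\ \ell\in\mathbb P(\mathbb S_1),\ v\in\ell\oplus\mathbb S_1^\perp,\ |v|=1\}.$$
This is a sphere bundle over $\mathbb P(\mathbb S_1)$, of total dimension $(d-1)+(q-d)=q-1$.

**Proposition 3.2.** *There are $\delta>0$ and a continuous map $X_1\ni(\ell,v)\mapsto M(\ell,v)\in\mathcal M$ such that $M(\ell,v)=M(\ell,-v)$ is a two-phase laminate with kernel $\delta^2e^{-\alpha_0t}v\otimes v$.*

*Proof.* Choose a unit vector $w\in\ell$ and set
$$Y=w\otimes v+v\otimes w-(w\cdot v)\,w\otimes w.$$
Since $\Gamma_1v=(v\cdot w)w$, we have $\Gamma_1Y=w\otimes v$. In particular $Y\neq0$. Let $Y_k$ be the coordinates of $Y$ in a fixed basis of the self-adjoint maps of $\mathbb S$, and define
$$\varphi_Y(y)=\operatorname{sign}\sum_{k\ge1}Y_k\sin\big(2\pi(2k-1)y_1\big),\qquad E=\alpha_0I+\delta\varphi_YY.$$

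The sum is a nonzero trigonometric polynomial of bounded degree, and it changes sign under $y_1\mapsto y_1+\frac12$. Hence $\varphi_Y=\pm1$ almost everywhere, with mean zero and a bounded number of jumps. By dominated convergence it is $L^2$-continuous in $Y$.

Reversing $w$ or $v$ reverses both $Y$ and $\varphi_Y$. Thus $E$ is well defined and continuous on $X_1$, and even in $v$. For small $\delta$ all these materials lie in $\mathcal M$.

By (3.3), $Wu=\delta(v\cdot u)\varphi_Yw$. Since $\varphi_Y^2Yw$ is constant, $A(\varphi_Yw)=\alpha_0\varphi_Yw$. The formula for the kernel follows. ∎

The second family has $n$ relaxation rates, each attached to a freely chosen line in strain space. For $\ell\in\mathbb P(\mathbb S)^n$ we write $v_i$ for a unit vector in $\ell_i$.

**Proposition 3.3.** *Fix $n\ge1$. There are distinct $\lambda_1,\dots,\lambda_n>0$ and, for each $0<\theta\le1/(2n)$, a continuous map $\mathbb P(\mathbb S)^n\ni\ell\mapsto M_{\theta,\ell}\in\mathcal M$ whose kernels satisfy*
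$$\Big\|K-\theta\sum_{i=1}^n\lambda_i^2e^{-\alpha_it}v_i\otimes v_i\Big\|_{L^1}\le C\theta^2,\qquad\alpha_i=\alpha_0+\lambda_i.\tag{3.4}$$
*Consequently $e_n(M_{\theta,\ell})\le C\theta^2$. If every $\ell_i$ lies in $\mathbb S_1$, then $M_{\theta,\ell}$ is a laminate and $e_n(M_{\theta,\ell})=0$.*

*Proof.* For a unit $v\in\mathbb S$, let $m_j(v)=|\Gamma_jv|^2\le1$. Then $\sum_jm_j\ge1$, so the numbers
$$\big(m_1-\tfrac1{2d}\big)_+,\qquad(1-m_1)\big(m_j-\tfrac1{2d}\big)_+\quad(2\le j\le d)$$
have positive sum. Dividing by that sum gives continuous even weights $\rho_1(v),\dots,\rho_d(v)$, with $\rho_1=1$ for $v\in\mathbb S_1$.

Let $\chi_{ij}$ be the indicator of the slab
$$0\le y_j-\frac{i-1}n<\theta_{ij},\qquad\theta_{ij}=\theta\rho_j(v_i)m_j(v_i).$$
Empty slabs are omitted from all sums, so $m_j(v_i)>1/(2d)$ wherever it appears. Define
$$h_i=\sum_j\frac{\chi_{ij}}{m_j(v_i)},\qquad E=\alpha_0I+\sum_i\lambda_ih_i\,v_i\otimes v_i.$$
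Each $h_i$ has mean $\theta$, and its supremum and total variation are bounded in terms of $d$. We can therefore fix small distinct $\lambda_i$ so that all these materials lie in $\mathcal M$. They depend only on the lines $\ell_i$, and do so continuously in $L^2$.

By (3.3), the fields
$$\psi_i=\Gamma(h_iv_i)=\sum_j\frac{\chi_{ij}-\theta_{ij}}{m_j(v_i)}\Gamma_jv_i$$
are uniformly bounded. Moreover,
$$Wu=\sum_i\lambda_i(v_i\cdot u)\psi_i,\qquad A\psi_i=\alpha_0\psi_i+\sum_k\lambda_k\Gamma\big(h_k(v_k\cdot\psi_i)v_k\big).\tag{3.5}$$

Distinct parallel slabs are disjoint, and $v_i\cdot\Gamma_jv_i=m_j(v_i)$. Hence
$$h_k(v_k\cdot\psi_i)=\delta_{ik}h_i+g_{ik},$$
where $g_{ik}$ is a combination, with bounded coefficients, of terms $\chi_{kl}\chi_{ij}$ with $l\ne j$ and terms $\theta_{ij}\chi_{kl}$. It follows that $\|g_{ik}\|_{L^1}\le C\theta^2$ and $\|g_{ik}\|_{L^2}\le C\theta$. Thus $A\psi_i=\alpha_i\psi_i+r_i$ with $r_i=\sum_k\lambda_k\Gamma(g_{ik}v_k)$, and
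$$\|r_i\|\le C\theta,\qquad|\langle r_i,\psi_k\rangle|\le C\theta^2,\qquad|\langle\psi_i,\psi_k\rangle-\theta\delta_{ik}|\le C\theta^2.$$

Duhamel's formula reads
$$e^{-tA}\psi_i=e^{-\alpha_it}\psi_i-\int_0^te^{-\alpha_i(t-s)}e^{-sA}r_i\,ds.$$
Pairing it with $r_k$ gives $|\langle e^{-tA}\psi_i,r_k\rangle|\le C\theta^2(1+t)e^{-at}$. Pairing it with $\psi_k$ and using this estimate gives
$$|\langle e^{-tA}\psi_i,\psi_k\rangle-\theta\delta_{ik}e^{-\alpha_it}|\le C\theta^2(1+t)^2e^{-at}.$$
Together with (3.5), this proves (3.4). The sum in (3.4) is realized by the $n$ equations $\dot\xi_i=-\alpha_i\xi_i+v_i\cdot\epsilon$, so $e_n\le C\theta^2$.

If every $\ell_i$ lies in $\mathbb S_1$, then $h_k=\chi_{k1}$ and $v_k\cdot\psi_i$ is constant on its support. By (3.5), the span of $\psi_1,\dots,\psi_n$ is invariant under $A$ and contains the range of $W$. Restricting (3.2) to this span gives an exact model with $n$ variables. ∎

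## 4. Instance-Optimal Approximation

This section proves that $qn$ variables suffice for order $n$. Subsection 4.1 bounds $e_n(M)$ from below by a scalar quantity. Subsection 4.2 shows how to attain that quantity continuously in $M$, and Subsection 4.3 passes to neural operators.

A *triple* $(H,A,W)$ consists of a real Hilbert space, a self-adjoint operator with spectrum in $[a,b]$, and a linear map $W:\mathbb R^m\to H$ with $m\le q$. Its kernel is $K(t)=W^*e^{-tA}W$. Its trace measure $\tau$ and input map $R_S$, for $0<S\le\infty$, are defined by
$$\int f\,d\tau=\operatorname{tr}W^*f(A)W,\qquad R_Sg=\int_0^Se^{-tA}Wg(t)\,dt,\quad g\in L^2(0,S;\mathbb R^m).$$
The operator $R_S$ is Hilbert–Schmidt. For a finite-dimensional subspace $V$ with orthogonal projection $\Pi$, we write $A_V=\Pi A|_V$. Finally, set
$$\beta_z(s)=\prod_{i=1}^n\frac{s-z_i}{s+z_i},\qquad\omega_n(\tau)=\min_{z\in[a,b]^n}\int\beta_z^2\,d\tau.$$

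### 4.1. Lower Bound for a Single Material

The following estimate is proved in Appendix A.

**Lemma 4.1.** *If $g\in L^2(0,S;\mathbb R)$ and $\hat g$ vanishes at the eigenvalues of $A_V$, then*
$$\int\hat g^2\,d\tau\le m(1+\kappa)^2\,\|(I-\Pi)R_S\|^2\,\|g\|_{L^2}^2.$$

We use it to show that a good model of any kind forces the trace measure to concentrate near $n$ rates.

**Proposition 4.2.** *Let $\tau_M$ be the trace measure of the triple in Proposition 3.1. There is $D_n$, independent of $M$, such that*
$$\omega_n(\tau_M)\le D_ne_n(M).$$
*If $T=\infty$, then $D_n\le C\sqrt{n\log2n}$.*

*Proof.* Let $t_0=\min(1,T/6)$. Put $p=a^{-1}\log2n$ if $T=\infty$, and $p=t_0/n$ otherwise. Set $S=np+t_0$ and $t_1=S+t_0$, so that $2t_1\le T$.

Fix a nonzero $\phi\ge0$ in $C_c^\infty(0,t_0)$ with $\|\phi\|_{L^2}\le\epsilon_{\max}$ and $\|\dot\phi\|_{L^2}\le\dot\epsilon_{\max}$. Let $R$ be the input map on $(0,S)$ of the triple $(\mathcal H,A,\hat\phi(A)W)$. The trace measure of this triple is $\hat\phi^2\tau_M\ge c\,\tau_M$.

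For a unit vector $g\in L^2(0,S;\mathbb S)$, extended by zero, the strain $\epsilon_g(t)=(\phi*g)(t_1-t)$ belongs to $\mathcal C$ and vanishes for $t\ge t_1$. For $t\ge0$ we have $(K*\epsilon_g)(t_1+t)=W^*e^{-tA}Rg$. Therefore
$$\|Rg\|^2=\int_0^{t_1}(\phi*g)(t)\cdot(K*\epsilon_g)(t_1+t)\,dt\le C\sqrt S\sup_{[t_1,2t_1]}|K*\epsilon_g|.$$

Consider any $n$-variable model of $M$. By the Borsuk–Ulam theorem, every subspace of dimension $n+1$ contains a unit $g$ for which $\pm\epsilon_g$ produce the same state at $t_1$. Lemma 2.3 and the max–min principle give
$$\mathsf s_{n+1}(R)^2\le C\sqrt S\,e_n(M).$$
Choose $V$ of dimension $n$ with $\|(I-\Pi)R\|=\mathsf s_{n+1}(R)$, and let $z\in[a,b]^n$ list the eigenvalues of $A_V$.

Define a scalar function $g_0$ by
$$\hat g_0(s)=\frac{1-e^{-t_0s}}s\prod_{i=1}^n\frac{s-z_i}{s+z_i}\big(1-e^{-p(s+z_i)}\big).$$
The first factor is the transform of $\mathbf 1_{[0,t_0]}$. The $i$th factor in the product is the transform of the measure $\delta_0-e^{-pz_i}\delta_p-2z_ie^{-z_it}\mathbf 1_{[0,p]}dt$. Hence $g_0$ is supported in $[0,S]$.

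Plancherel's theorem gives $\|g_0\|_{L^2}\le\sqrt{t_0}(1+e^{-pa})^n$. On $[a,b]$ we have $|\hat g_0|\ge c(1-e^{-pa})^n|\beta_z|$. Lemma 4.1 now yields
$$\int\beta_z^2\,d\tau_M\le C\sqrt S\Big(\frac{1+e^{-pa}}{1-e^{-pa}}\Big)^{2n}e_n(M).$$
If $T=\infty$, the power equals $\big(\frac{2n+1}{2n-1}\big)^{2n}\le9$, and $S\le Cn\log2n$. ∎

### 4.2. Continuous Choice of a Reduced Model

The subspace $V$ just used need not vary continuously with $M$, since singular values can cross. For a scalar triple they cannot cross, and so we select rates from the trace measure alone.

**Lemma 4.3.** *On the finite positive measures on $[a,b]$ with infinite support, there is a map $\tau\mapsto z(\tau)\in[a,b]^n$, continuous under weak convergence, such that*
$$\int\beta_{z(\tau)}^2\,d\tau\le\kappa(1+\kappa)^2\,\omega_n(\tau).$$

*Proof.* Take $H=L^2(\tau)$, let $A$ be multiplication by the variable $\alpha$, and let $W:\mathbb R\to H$ embed the constants. The input map $R=R_\infty$ sends $g$ to $\hat g|_{[a,b]}$. It has infinite rank, since its range contains $(1+\alpha)^{-k}$ for all $k\ge1$.

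The operator $P=RR^*$ has integral kernel $1/(\alpha+\alpha')$, so $AP+PA=\mathbf 1\otimes\mathbf 1$. A multiple eigenvalue $\lambda>0$ would have an eigenvector $f\perp\mathbf 1$. This would give $2\lambda\langle Af,f\rangle=0$, which is impossible. Thus $\mathsf s_n(R)>\mathsf s_{n+1}(R)>0$.

Let $V$ be the span of the first $n$ eigenvectors of $P$, and let $z(\tau)$ list the eigenvalues of $A_V$ in increasing order. To prove continuity, consider on the fixed space $L^2(0,\infty)$ the operators
$$H_k=R^*A^kR=\int\alpha^k\,e^{-\alpha\,\cdot}\otimes e^{-\alpha\,\cdot}\,d\tau(\alpha),\qquad k=0,1.$$
Their integrands are norm-continuous in $\alpha$, so they are norm-continuous in $\tau$. By the spectral gap, the span $U$ of the first $n$ eigenvectors of $H_0$ varies continuously. Since $V=RU$, the $z_i(\tau)$ are the eigenvalues of the form $H_1$ relative to the positive definite form $H_0$ on $U$. They are therefore continuous.

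Apply Lemma 4.1 with $\hat g=\beta_{z(\tau)}(s)/(s+b)$, for which $\|g\|_{L^2}^2=1/(2b)$. This gives
$$\int\beta_{z(\tau)}^2\,d\tau\le2b(1+\kappa)^2\,\mathsf s_{n+1}(R)^2.$$
Now take any $z'\in[a,b]^n$. The functions $g$ whose transforms vanish at $z'$, with multiplicity, form a subspace of codimension $n$. By the Paley–Wiener theorem, each satisfies $\hat g=\beta_{z'}\hat g_1$ with $\|g_1\|_{L^2}=\|g\|_{L^2}$. Hence $\hat g^2\le\beta_{z'}^2\|g\|_{L^2}^2/(2a)$ on $[a,b]$. The min–max principle gives $\mathsf s_{n+1}(R)^2\le\omega_n(\tau)/(2a)$. ∎

We use the selected rates in every strain direction. Define
$$f_j(\alpha)=\frac{\alpha^{j-1}}{\prod_i(\alpha+z_i)},\qquad Q:(\mathbb R^m)^n\to H,\qquad Q(u_1,\dots,u_n)=\sum_{j=1}^nf_j(A)Wu_j.\tag{4.1}$$
The next estimate is also proved in Appendix A.

**Lemma 4.4.** *Let $z\in[a,b]^n$, let $V$ be the range of $Q$, and set $K_V(t)=W^*e^{-tA_V}\Pi W$. Then*
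$$\|K-K_V\|_{L^1}\le C\sqrt n\int\beta_z^2\,d\tau.$$

### 4.3. Approximation Through Neural Operators

**Theorem 4.5 (Instance-Optimal FNM–RNO).** *Under Assumptions 1, for every $n\ge1$ there is $C_n$ with the following property. For every $\eta>0$, some FNM–RNO with $qn$ internal variables satisfies*
$$\mathcal E(M)\le C_ne_n(M)+\eta\qquad\text{for all }M\in\mathcal M.$$
*If $T=\infty$, then $C_n\le Cn\sqrt{\log2n}$.*

*Proof.* For $\eta'>0$, replace the triple of Proposition 3.1 by
$$H=\mathcal H\oplus L^2((a,b);\mathbb S),\qquad A\oplus\alpha,\qquad u\mapsto(Wu,\sqrt{\eta'}\,u),$$
and keep the names $A,W$ for the new operators. The kernel changes by $\eta'\log\kappa$ in $L^1$. The trace measure becomes $\tau=\tau_M+q\eta'\,d\alpha$, which has infinite support and depends continuously on $M$. Since $|\beta_z|\le1$ on $[a,b]$, we have $\omega_n(\tau)\le\omega_n(\tau_M)+C\eta'$.

Choose $z=z(\tau)$ by Lemma 4.3 and form $Q$ as in (4.1). The second summand of $H$ makes $Q$ injective. By Proposition 3.1, the matrices $Q^*Q$, $Q^*AQ$ and $Q^*W$ are continuous in $M$. Hence so are
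$$A_n=(Q^*Q)^{-1/2}Q^*AQ(Q^*Q)^{-1/2}\ge aI,\qquad W_n=(Q^*Q)^{-1/2}Q^*W.$$

The model
$$\sigma=E'\epsilon+\nu'\dot\epsilon-W_n^*\xi,\qquad\dot\xi=-A_n\xi+W_n\epsilon,\qquad\xi(0)=0\in\mathbb R^{qn}\tag{4.2}$$
is continuous and has kernel $K_V$. By Lemmas 4.3 and 4.4 and Proposition 4.2, its error is at most
$$C\sqrt n\,\big(\omega_n(\tau_M)+\eta'\big)\le C\sqrt n\,D_ne_n(M)+\eta/2\tag{4.3}$$
for small $\eta'$.

It remains to replace (4.2) by FNMs. Its solutions satisfy $|\xi|\le\xi_{\max}:=\epsilon_{\max}\max_M\|W_n\|/a$. Choose FNMs that approximate the two right-hand sides to within $\eta''<a$ for all $M\in\mathcal M$, all admissible values of $\epsilon,\dot\epsilon$, and $|\xi|\le\xi_{\max}+1$.

Let $\zeta$ be the difference between the FNM–RNO state and the state of (4.2). As long as $|\zeta|\le1$, we have $|\dot\zeta+A_n\zeta|\le\eta''$, and hence $|\zeta|\le\eta''/a<1$. This bound therefore holds for all time. The two stresses differ by at most $\eta''(1+\max_M\|W_n\|/a)$, which is less than $\eta/2$ for small $\eta''$. ∎

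**Remark 4.6.** Taking all $z_i=\sqrt{ab}$ gives the familiar geometric bound $\omega_n(\tau_M)\le C\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2n}$. By (4.3), universal approximation to accuracy $\eta$ holds in every dimension, uniformly in time, with $O(\log(1/\eta))$ variables. The construction in [2] treats $d=1$ and $T<\infty$ with $O(\eta^{-2})$ variables. ◆

## 5. Topological Obstruction

Subsection 5.1 shows that the number $qn$ cannot be reduced. Subsection 5.2 measures the effect of the obstruction on an averaged loss.

### 5.1. Worst-Case Error

We use the following version of the Borsuk–Ulam theorem (compare [16]) and include its short proof.

**Lemma 5.1.** *Let $X$ be a compact smooth manifold without boundary, of dimension $m-1$, with a smooth fixed-point-free involution $\iota$. Let $\pi:X\to S^{m-1}$ be smooth with $\pi\circ\iota=-\pi$. Suppose that $\pi:\pi^{-1}(O)\to O$ is a diffeomorphism for some nonempty open set $O$. If $L<m$, every continuous $f:X\to\mathbb R^L$ satisfies $f(x)=f(\iota x)$ for some $x$.*

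*Proof.* The case $m=1$ is trivial. Otherwise, append zero components so that $L=m-1$. Odd maps $X\to\mathbb R^{m-1}$ are the sections of a vector bundle of rank $m-1$ over the closed $(m-1)$-manifold $X/\iota$. By mod 2 intersection theory, all smooth sections transverse to the zero section have the same number of zeros modulo two.

Fix $u\in O$. The composition of $\pi$ with orthogonal projection onto $u^\perp$ is odd. It vanishes on exactly one orbit of $\iota$, and does so transversally. Hence every smooth section has a zero, and by approximation so does every continuous section. Apply this to $f-f\circ\iota$. ∎

In our applications, a point of $X$ specifies both a material and a strain history. The involution reverses the history and leaves the material unchanged.

**Proposition 5.2.** *For each $n$ there are $c,\theta_0>0$, with $\theta_0\le1/(2n)$, such that the following holds. Let $0<\theta\le\theta_0$, and let $U_1,\dots,U_n\subset\mathbb S$ be nonzero subspaces with $\sum_i\dim U_i>L$. Every continuous $L$-variable model on $\{M_{\theta,\ell}:\ell_i\subset U_i\}$ has error at least $c\theta$ at one of these materials.*

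*Proof.* Let $t_1=\min(1,T/2)$. Exponentials with distinct rates are linearly independent. We can therefore find $\phi_i\in C_c^\infty(0,t_1)$ and $c_0>0$ with
$$\int_0^{t_1}e^{-\alpha_k(t_1-s)}\phi_i(s)\,ds=c_0\delta_{ik}.$$
After a common rescaling, $\epsilon_u=\sum_i\phi_iu_i$ lies in $\mathcal C$ for every unit vector $u\in\mathbb S^n$.

Consider the sphere bundle
$$X=\Big\{(\ell,u):\ \ell_i\in\mathbb P(U_i),\ u_i\in\ell_i,\ \sum_i|u_i|^2=1\Big\},\qquad\iota(\ell,u)=(\ell,-u).$$
Its dimension is $\sum_i\dim U_i-1$. The map $\pi(\ell,u)=u$, into the unit sphere of $\bigoplus_iU_i$, is a diffeomorphism over the set where every $u_i\ne0$.

Let $f(\ell,u)$ be the state at time $t_1$ produced by the strain $\epsilon_u$ and the material $M_{\theta,\ell}$. Lemma 5.1 gives a point with $f(\ell,u)=f(\ell,-u)$. At this point, (3.4) gives
$$(K*\epsilon_u)(t_1+t)=c_0\theta\sum_i\lambda_i^2e^{-\alpha_it}u_i+O(\theta^2),\qquad0\le t\le t_1.$$
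The supremum over $[0,t_1]$ of the modulus of the sum defines a norm on $\mathbb S^n$. It is therefore bounded below on the unit sphere. For small $\theta$, Lemma 2.3 gives the claim. ∎

**Theorem 5.3 (Price of Material Dependence).** *Under Assumptions 1, $L$ variables suffice for order $n\ge1$ if and only if*
$$L\ge\frac{d(d+1)}2\,n.$$
*Moreover, there is a compact family of laminates with $e_n=0$ on which every continuous model with fewer than $dn$ variables has worst-case error at least $c>0$.*

*Proof.* Sufficiency is Theorem 4.5, with unused variables appended if $L>qn$.

Suppose that $L<qn$, and take every $U_i=\mathbb S$ in Proposition 5.2. Together with Proposition 3.3, inequality (2.2) implies
$$c\theta\le C_nC\theta^2+\eta\qquad(0<\theta\le\theta_0).$$
Letting $\eta\to0$, dividing by $\theta$, and letting $\theta\to0$ gives a contradiction.

For the last statement, take $\theta=\theta_0$ and every $U_i=\mathbb S_1$. ∎

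For $n=1$, the full factor $q$ already appears among materials that one variable describes exactly.

**Theorem 5.4.** *Let $\mathcal K$ be the compact family of two-phase laminates in Proposition 3.2. There is $c_*>0$ such that $e_1(M)=0$ and $e_0(M)=c_*$ for all $M\in\mathcal K$. Over continuous models on $\mathcal K$ with $L$ internal variables,*
$$\inf_\Psi\ \sup_{M\in\mathcal K}\mathcal E(M)=\begin{cases}c_*,&0\le L<q,\\0,&L\ge q.\end{cases}$$

*Proof.* For a single material, the equation $\dot\xi=-\alpha_0\xi+v\cdot\epsilon$ gives an exact model. For the whole family, use $\dot\xi=-\alpha_0\xi+\epsilon$ in $\mathbb S$, with memory term $K(0)\xi$. This model is exact and continuous, and has $q$ variables.

Let $\mathcal Y$ be the space of compactly supported $C^1$ functions $\phi:(-\infty,0]\to\mathbb R$, with support in $[-T,0]$ if $T<\infty$. Give it the norm $\max(\|\phi\|_\infty/\epsilon_{\max},\|\dot\phi\|_\infty/\dot\epsilon_{\max})$. Let $\mathcal Y_0$ be the subspace where $\phi(0)=\dot\phi(0)=0$, and let $c_*>0$ be the norm on $\mathcal Y_0$ of
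$$\mathcal I(\phi)=\delta^2\int_{-\infty}^0e^{\alpha_0s}\phi(s)\,ds.$$

By the Hahn–Banach theorem, there are $c_1,c_2$ such that
$$|\mathcal I(\phi)-c_1\phi(0)-c_2\dot\phi(0)|\le c_*\|\phi\|\qquad\text{on }\mathcal Y.$$
Apply this to $\phi(s)=v\cdot\epsilon(t+s)$, extended by zero. It shows that replacing $K*\epsilon$ by $(v\otimes v)(c_1\epsilon+c_2\dot\epsilon)$ produces an error of at most $c_*$. The resulting model has no memory, and it is continuous because $v\otimes v=K(0)/\delta^2$.

Now consider any continuous model with $L<q$. Take a unit $\phi\in\mathcal Y_0$ supported in $[-t_1,0]$, where $t_1\in\mathcal T$. For $(\ell,v)\in X_1$, let $f(\ell,v)$ be the state at $t_1$ for the material $M(\ell,v)$ and the strain $\phi(t-t_1)v$, extended by zero.

The map $(\ell,v)\mapsto v$ is a diffeomorphism over $\{v\in S^{q-1}:\Gamma_1v\ne0\}$. Lemma 5.1 therefore gives a point with $f(\ell,v)=f(\ell,-v)$. These two points describe the same material, so its error is at least $|\mathcal I(\phi)|$ by Lemma 2.3. Taking the supremum over $\phi$ gives the lower bound $c_*$. When $L=0$, Lemma 2.3 applies to every material, so $e_0(M)=c_*$. ∎

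### 5.2. Mean-Square Error

Training minimizes an average error, so a model might confine its failure to a small set of materials. We determine the cost of doing so.

Let $\mathcal L$ be the family of laminates $M_{\theta_0,\ell}$ with $\ell\in\mathbb P(\mathbb S_1)^n$, and draw the lines independently and uniformly. Each of these materials has $e_n=0$. Call a continuous model on $\mathcal L$ *$\Lambda$-Lipschitz* if
$$\|\Psi(\epsilon;M)-\Psi(\epsilon;M')\|_{L^\infty}\le\Lambda\|M-M'\|_{L^2}\qquad(\epsilon\in\mathcal C,\ M,M'\in\mathcal L).$$

**Theorem 5.5.** *Let $n\le L<dn$. For all sufficiently large $\Lambda$,*
$$c\,\Lambda^{-(L-n+1)}\le\inf_\Psi\mathbb E\big[\mathcal E(M)^2\big]\le C\,\Lambda^{-(L-n+1)},$$
*where the infimum is over $\Lambda$-Lipschitz models with $L$ internal variables. For $L\ge dn$ and large $\Lambda$, the infimum is zero.*

*Proof.* On $\mathcal L$ the slabs are fixed, so the $L^2$ distance between materials is equivalent to the usual distance on $\mathbb P(\mathbb S_1)^n$. The fixed space
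$$\mathcal H_1=\Big\{\sum_i(\chi_{i1}-\theta_0)u_i:\ u_i\in\mathbb S_1\Big\}$$
has dimension $dn$. By (3.3), it is invariant under $A$ and contains the range of $W$. The state $x$ in (3.2) stays in the $n$-dimensional subspace $V_\ell$ given by $u_i\in\ell_i$, which depends smoothly on $\ell$.

The matrices $A|_{\mathcal H_1}$, $W$ and $E'$ are Lipschitz in $\ell$. For two of these materials, $\|e^{-tA}-e^{-tA'}\|\le te^{-at}\|A-A'\|$ on $\mathcal H_1$. Thus (3.2) on $\mathcal H_1$ is an exact $C$-Lipschitz model, which proves the last statement. From now on put $k=L-n+1$.

*Lower bound.* For a $\Lambda$-Lipschitz model, $\mathcal E$ is either identically infinite or $(\Lambda+C)$-Lipschitz. Choose integers $1\le d_i\le d$ with sum $L+1$, and subspaces $U_i\subset\mathbb S_1$ of these dimensions.

By Proposition 5.2, the $k$-dimensional manifold $\prod_i\mathbb P(U_i)$ contains a point where $\mathcal E\ge c$. Hence $\mathcal E\ge c/2$ on a ball of radius proportional to $1/\Lambda$. The mean of $\mathcal E^2$ over this manifold is therefore at least $c\Lambda^{-k}$, uniformly in the subspaces. Averaging over independent uniformly distributed $U_i$ gives the lower bound.

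*Upper bound.* Let $Z:\mathcal H_1\to\mathbb R^L$ be a standard Gaussian matrix, and let $\mu(\ell)$ be the least singular value of $Z|_{V_\ell}$. In an orthonormal basis of $V_\ell$, this restriction is an $L\times n$ standard Gaussian matrix.

If $\mu(\ell)\le2r$, one of its columns lies within $2r\sqrt n$ of the span of the others. That span has codimension $k$, so the event has probability at most $Cr^k$. By Fubini's theorem and Markov's inequality, for each $0<r\le1$ we can fix $Z$ with
$$\|Z\|\le C,\qquad\operatorname{Prob}_\ell\big(\mu(\ell)\le2r\big)\le Cr^k.$$

The cutoff $\vartheta=\min\{1,(\mu/r-1)_+\}$ is $C/r$-Lipschitz. On the closed set $\{\mu\ge r\}$, the Moore–Penrose inverse $Z_\ell^+:\mathbb R^L\to\mathcal H_1$ of $Z|_{V_\ell}$ is continuous. Extend it continuously to all $\ell$ by Tietze's theorem, and consider
$$\dot\xi=-ZAZ_\ell^+\xi+ZW\epsilon,\qquad\xi(0)=0,\qquad\sigma=E'\epsilon+\nu'\dot\epsilon-\vartheta W^*Z_\ell^+\xi.$$

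Where $\vartheta>0$, uniqueness gives $\xi=Zx$. The stress is therefore $E'\epsilon+\nu'\dot\epsilon-\vartheta K*\epsilon$ for every $\ell$. This model is $C/r$-Lipschitz, has uniformly bounded error, and is exact where $\mu\ge2r$. Taking $r=C/\Lambda$ completes the proof. ∎

## 6. Conclusion

For homogenized Kelvin–Voigt materials, a single continuous model needs exactly $d(d+1)/2$ times as many internal variables to compete with models fitted to each material, and the FNM–RNO attains this number. The factor equals one in one dimension, so it cannot be detected there. In two and three dimensions, a number of internal variables calibrated on individual microstructures can be too small for a material-dependent model, however large its networks are.

Several questions remain open. Our lower bounds use anisotropic phases, and the factor may be smaller for locally isotropic materials. For $n\ge2$ and $dn\le L<qn$, we show that $e_n$ can be arbitrarily small relative to the error of the model, but not that it can vanish. We do not know whether $C_n$ can be bounded independently of $n$, and we give no estimate of network size. It would also be of interest to find the corresponding factor for elasto-viscoplastic composites.

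## Appendix A. Galerkin Estimates

*Proof of Lemma 4.1.* Extend $g$ by zero and fix a unit vector $u\in\mathbb R^m$. For $r\ge0$, set
$$x(r)=\int_0^\infty e^{-tA}Wu\,g(t+r)\,dt,\qquad x_V(r)=\int_0^\infty e^{-tA_V}\Pi Wu\,g(t+r)\,dt.$$
On $t\ge0$, the function $g(t+r)$ is supported in $[0,S]$ and has norm at most $\|g\|_{L^2}$. Hence
$$\|(I-\Pi)x(r)\|\le h:=\|(I-\Pi)R_S\|\,\|g\|_{L^2}.$$

The difference $\zeta=\Pi x-x_V$ is bounded on $[0,\infty)$ and satisfies $\zeta'=A_V\zeta+\Pi A(I-\Pi)x$. It follows that
$$\zeta(0)=-\int_0^\infty e^{-rA_V}\Pi A(I-\Pi)x(r)\,dr,\qquad\|\zeta(0)\|\le\kappa h.$$
By hypothesis, $x_V(0)=\hat g(A_V)\Pi Wu=0$. Thus $\|\hat g(A)Wu\|=\|x(0)\|\le(1+\kappa)h$. Squaring and summing over an orthonormal basis of $\mathbb R^m$ proves the lemma. ∎

*Proof of Lemma 4.4.* Complexify $H$ and $V$, and write $\omega=\int\beta_z^2\,d\tau$. Let $\operatorname{Re}s=-a/(2n)$. For $y\in H$,
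$$|\langle(s+A)y,y\rangle|\ge|s+a|\,\|y\|^2,\qquad\|s+A\|\le|s+b|\le2\kappa|s+a|.\tag{A.1}$$

For a real unit vector $u$, define
$$x_u=(s+A)^{-1}Wu,\qquad\zeta_u=x_u-(s+A_V)^{-1}\Pi Wu.$$
Then $\Pi(s+A)\zeta_u=0$, so (A.1) gives $\|\zeta_u\|\le2\kappa\operatorname{dist}(x_u,V)$.

As a function of $\alpha$,
$$\frac1{s+\alpha}\Big(1-\frac{\beta_z(\alpha)}{\beta_z(-s)}\Big)$$
lies in the complex span of $f_1,\dots,f_n$, because the singularity at $\alpha=-s$ is removable. Also,
$$|\beta_z(-s)|\ge\Big(\frac{2n-1}{2n+1}\Big)^n\ge\frac13.$$
Consequently $\operatorname{dist}(x_u,V)\le3\|\beta_z(A)x_u\|\le3\sqrt\omega/|s+a|$.

Let $(\cdot,\cdot)$ be the complex bilinear extension of the real inner product. Galerkin orthogonality gives
$$u'\cdot\big(\hat K(s)-\hat K_V(s)\big)u=\big(x_{u'},(s+A)\zeta_u\big)=\big(\zeta_{u'},(s+A)\zeta_u\big).$$
Hence $\|\hat K(s)-\hat K_V(s)\|\le72\kappa^3\omega/|s+a|$.

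Plancherel's theorem on the line $\operatorname{Re}s=-a/(2n)$ now gives $\|e^{at/(2n)}(K-K_V)\|_{L^2}\le C\omega$. Since $\|e^{-at/(2n)}\|_{L^2}=\sqrt{n/a}$, the Cauchy–Schwarz inequality completes the proof. ∎
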